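\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\header}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\col}[1]{\lVert #1\rVert_{\mathrm{col}}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hD}{\hat{\mathcal{D}}}
\newcommand{\nei}{\mathcal{N}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mX}{\mathbf{X}}
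\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\hZ}{\hat{\mathbf{Z}}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\boldsymbol{q}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\optw}{\mathbf{w}^\star}
\newcommand{\rmax}{r_{\max}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\resid}{\nabla\Loss(\vw^-,\cD')}

\title{Certifiable Graph Unlearning with Approximate Embeddings:\\ A Short Proof of the Worst-Case Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certified graph unlearning depends on bounding the gradient that remains after a model has been updated to forget part of a graph. The main result of Yi and Wei on ScaleGUN gives such bounds for node feature, edge, and node unlearning when the update sees only approximate embeddings. Their proof is a long chain of estimates that tracks the residues of the propagation algorithm.

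We give a short, self-contained proof of all three bounds, with the stated constants, for every propagation depth and every approximation threshold. We expand the exact gradient around the trained model, which reduces the three scenarios to one inequality about a Newton step. Feature and node unlearning then need no estimate of how the embeddings change, and their bounds lose all dependence on degrees. Edge unlearning needs one such estimate, obtained by cutting each walk at its first visit to an endpoint of the removed edge.
\end{abstract}

\section{Introduction}

A graph model trained on personal data may later be asked to forget a feature vector, an edge, or a whole node. \emph{Certified} unlearning meets such a request with a cheap update and a proof that the outcome resembles retraining. In the framework of \citet{guo}, the update is one Newton step, and the quantity to control is the \emph{gradient residual} $\norm{\resid}$ of the updated model $\vw^-$ on the remaining data $\cD'$. CGU~\citep{chien} and CEU~\citep{wu} carried this framework to graphs using exact node embeddings. ScaleGUN~\citep{yiwei} reaches much larger graphs by maintaining the embeddings only approximately. Its main theoretical result, Theorems~4.2--4.4 of that paper, bounds the residual on the \emph{exact} embeddings for each of the three requests.

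\header{Motivations.}
The original proof, the only one we know, has three stages. It compares the exact and approximate gradients at $\vw^-$, which requires a bound on $\norm{\vw^-}$. It bounds the change of gradient caused by the request by splitting it into the removed sample's contribution and six further terms. Finally, for each kind of request, it bounds the change of the exact embeddings through the residue updates of the propagation algorithm. Some steps also need repair. Factors $1+\epsilon_1$ are discarded, where $\epsilon_1$ is the approximation error, and the edge estimate uses an inequality that fails for deep propagation (Appendix~\ref{app:scope}).

\header{Contributions.}
We prove the three bounds from four elementary lemmas, each proved in full here.
\begin{itemize}[leftmargin=*]
\item \underline{One inequality for all requests.} We bound the residual in terms of $\epsilon_1$ and a single vector, the exact post-removal gradient at the \emph{trained} model. No bound on $\norm{\vw^-}$ is needed, and the removed sample requires no separate treatment.
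\item \underline{No sensitivity analysis for features and nodes.} The size of the embeddings already bounds that vector well enough. The resulting estimates imply the original ones and contain no degrees.
\item \underline{A first-visit argument for edges.} A walk has at most one first visit to the endpoints of the removed edge. This gives a bound independent of the depth, without any accounting of residues.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

The setting is that of \citet[Sections~3 and~4]{yiwei}: embeddings are computed, a model is trained on them, and one removal request is served.

\header{Notation.}
The graph is undirected, has $n$ nodes, and carries a self-loop at every node. Its adjacency and degree matrices are $\mA$ and $\mD$. Node $u$ has neighborhood $\nei(u)$ and degree $d(u)\ge1$, both counting the loop. Hats mark approximations and primes mark objects after the removal. The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices, and $|\vx|$ is taken entrywise. For $\mV\in\mathbb{R}^{n\times F}$ let $\col{\mV}=\max_{j}\norm{\mV\ve_j}$.

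Given features $\mX\in\mathbb{R}^{n\times F}$, the Generalized PageRank embedding is
\[
\mZ=\sum_{\ell=0}^L\theta_\ell\mP^\ell\mX,\qquad
\mP=\mD^{-1/2}\mA\mD^{-1/2},\qquad \sum_{\ell=0}^L|\theta_\ell|\le1 .
\]
ScaleGUN initially normalizes each column $\vx$ of $\mX$ so that $\norm{\mD^{1/2}\vx}_1\le1$. In particular $\norm{\vx}\le1$. The matrix $\mP$ is symmetric and similar to the stochastic matrix $\mA\mD^{-1}$, so $\norm{\mP}\le1$.

\header{Removal requests.}
\emph{Feature unlearning} sets row $u$ of $\mX$ to zero and drops $u$ from the training set. \emph{Edge unlearning} deletes an edge $(u,v)$ with $u\ne v$ and keeps the features and the training set. \emph{Node unlearning} acts like feature unlearning and also deletes $u$ from the graph, so that row and column $u$ of $\mP'$ vanish. In each case $\norm{\mP'}\le1$ and $\col{\mX'}\le1$, whence
\begin{equation}\label{eq:size}
\col{\mZ'}\le1 .
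\end{equation}

\header{Approximate propagation via Forward Push.}
ScaleGUN uses a layered form of Forward Push~\citep{andersen}. For each column $\vx$ it stores reserves $\vq^{(\ell)}$ and residues $\vr^{(\ell)}$ for $0\le\ell\le L$. All start at zero except $\vr^{(0)}=\mD^{1/2}\vx$. A \emph{push} at level $\ell$ and node $i$ first adds $\vr^{(\ell)}(i)/d(i)$ to $\vr^{(\ell+1)}(k)$ for every $k\in\nei(i)$, provided $\ell<L$. It then adds $\vr^{(\ell)}(i)$ to $\vq^{(\ell)}(i)$ and resets $\vr^{(\ell)}(i)$ to zero. Level by level, the algorithm pushes the residues whose absolute value exceeds a threshold $\rmax$, and it pushes all residues at level $L$. The corresponding column of $\hZ$ is $\sum_\ell\theta_\ell\mD^{-1/2}\vq^{(\ell)}$.

To remove the feature of $u$, the algorithm sets $\vr^{(0)}(u)=-\vq^{(0)}(u)$ and resumes pushing, which yields $\hZ'$. The rules by which it obtains $\hZ'$ for edges and nodes play no role in our proof.

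\section{Two Properties of Propagation}\label{sec:prop}

Besides its accuracy, we need only one fact about the approximation: it obeys the same size bound as the exact embedding.

\begin{lemma}\label{lem:push}
For every $\rmax$ we have $\col{\hZ}\le1$. After a feature removal we also have $\col{\hZ'}\le1$.
\end{lemma}

The second fact concerns exact embeddings and is used only for edge unlearning.

\begin{lemma}\label{lem:edge}
If the edge $(u,v)$ is removed and $\dmin=\min\{d(u),d(v)\}$, then
\[
\col{\mZ-\mZ'}\le\frac{1+\sqrt2}{\sqrt{\dmin}} .
\]
\end{lemma}

The reason is that walks avoiding $u$ and $v$ do not notice the removal. The other walks carry total mass at most one, and a unit of mass started at $k\in\{u,v\}$ contributes a vector of norm at most $d(k)^{-1/2}$ at every later time. All proofs are in Appendix~\ref{app:proofs}.

\section{Worst-Case Bounds for the Unlearning Mechanism}\label{sec:unlearn}

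Let the training set have $n_t$ nodes before the request and $n_t'\ge1$ nodes after it. Thus $n_t'=n_t-1$ when a training node or its feature is removed, and $n_t'=n_t$ otherwise. For labels $y_i$ and $\lambda>0$, the risk is
\[
\Loss(\vw,\cD)=\sum_{i\text{ in the training set}}\Big(l(\ve_i^\top\mZ\vw,y_i)+\frac\lambda2\norm{\vw}^2\Big).
\]
The risks on $\hD$, $\cD'$ and $\hD'$ use $\hZ$, $\mZ'$ and $\hZ'$, and the last two sum over the remaining training nodes. The trained model $\optw$ minimizes $\Loss(\cdot,\hD)$. ScaleGUN returns
\[
\vw^-=\optw+\big(\nabla^2\Loss(\optw,\hD')\big)^{-1}\Delta,\qquad
\Delta=\nabla\Loss(\optw,\hD)-\nabla\Loss(\optw,\hD')=-\nabla\Loss(\optw,\hD').
\]

\begin{assumption}\label{ass}
The loss is convex and twice differentiable in its first argument, and:
(1)~$\norm{\nabla_{\vw}\,l(\ve_i^\top\hZ\vw,y_i)}\le c$ for all training nodes $i$ and all $\vw$;
(2)~$|l'|\le c_1$;
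(3)~$l'$ is $\gamma_1$-Lipschitz.
The approximation error satisfies $\col{\hZ-\mZ}\le\epsilon_1$ and $\col{\hZ'-\mZ'}\le\epsilon_1$.
\end{assumption}

Items (1)--(3) come from Assumption~4.1 of \citet{yiwei}, whose other two items we do not need. They impose (1) on every dataset and apply it to $\hD$, and they apply the error hypothesis both before and after the removal, as we do. No upper limit is placed on $\epsilon_1$. We abbreviate
\[
K=\frac{c\gamma_1}{\lambda}F+c_1\sqrt{Fn_t'},\qquad \kappa=\frac{\gamma_1F}{\lambda n_t'} .
\]
In each of the next three theorems, the last expression is the bound in the theorem of \citet{yiwei} with the same number. They write the feature and node cases for a training node $u$.

\subsection{Node feature unlearning}

\begin{theorem}[Feature removal]\label{thm:feat}
Under Assumption~\ref{ass}, unlearning the feature of node $u$ gives
\[
\norm{\resid}\le K(\epsilon_1+8\kappa)\le K\big(\epsilon_1+8\kappa\sqrt{d(u)}\big).
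\]
\end{theorem}

The guarantee for a hub is therefore as good as the guarantee for an isolated node.

\subsection{Edge unlearning and node unlearning}

\begin{theorem}[Edge removal]\label{thm:edge}
Under Assumption~\ref{ass}, unlearning the edge $(u,v)$ gives
\begin{align*}
\norm{\resid}&\le K\Big(\epsilon_1+2\kappa\Big(2\epsilon_1+\frac{1+\sqrt2}{\sqrt{\dmin}}\Big)\Big)\\
&\le4c\kappa+K\Big(\epsilon_1+2\kappa\Big(2\epsilon_1+\frac4{\sqrt{d(u)}}+\frac4{\sqrt{d(v)}}\Big)\Big).
\end{align*}
\end{theorem}

Our degrees are taken before the removal. Taking them afterwards would only enlarge this bound.

\begin{theorem}[Node removal]\label{thm:node}
Under Assumption~\ref{ass}, unlearning node $u$ gives
\begin{align*}
\norm{\resid}&\le K\big(\epsilon_1+2\kappa(\epsilon_1+2)\big)\\
&\le4c\kappa+K\Big(\epsilon_1+2\kappa\Big(2\epsilon_1+4\sqrt{d(u)}+\sum_{k\in\nei(u)}\frac4{\sqrt{d(k)}}\Big)\Big).
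\end{align*}
\end{theorem}

\subsection{One inequality for all requests}

The three theorems are governed by the vector
\[
\vg=\nabla\Loss(\optw,\cD'),
\]
which would be the residual if the model were not updated at all. For $\mV\in\mathbb{R}^{n\times F}$, let $\vg_{\mV}$ be the same gradient computed with $\mV$ in place of $\mZ'$.

\begin{lemma}[Before the step]\label{lem:grad}
Under Assumption~\ref{ass},
\[
\text{\rm(a)}\quad\norm{\vg-\vg_{\mV}}\le K\col{\mZ'-\mV}\ \text{ for every }\mV,
\qquad\quad
\text{\rm(b)}\quad\norm{\vg}\le K\big(1+\col{\hZ}\big).
\]
\end{lemma}

\begin{lemma}[After the step]\label{lem:newton}
Under Assumption~\ref{ass}, if $\norm{\vg}\le K\rho$ with $0\le\rho\le2$, then
\[
\norm{\resid}\le K\big(\epsilon_1+2\kappa(\epsilon_1+\rho)\big).
\]
\end{lemma}

\header{Choosing $\rho$.}
By Lemmas~\ref{lem:push} and~\ref{lem:grad}(b), the choice $\rho=2$ is always allowed, and it suffices for features and nodes. For an edge the training set does not change, so $\vg_{\hZ}=\mathbf{0}$. Lemmas~\ref{lem:edge} and~\ref{lem:grad}(a) then supply a value of $\rho$ that decreases with the degrees.

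\section{Conclusion}

The worst-case bounds of ScaleGUN follow from one inequality for a Newton step and two estimates of the gradient before that step. The structure of the graph matters only for edge removal, where a first-visit decomposition accounts for it. The argument yields the published constants at every approximation threshold and removes the degrees from the feature and node bounds.

\appendix

\section{Other Related Works}

\header{Newton updates.}
Expanding the gradient along the Newton step and the estimate $\norm{\optw}\le c/\lambda$ come from \citet{guo}. Lemma~\ref{lem:grad}(a) is a matrix form of the add-and-subtract estimate used by \citet{chien} and \citet{yiwei}. We also use the standard fact that two matrices between $0$ and $\beta\mI$ differ by at most $\beta$ in norm; see \citet[Lemma~E.2]{mokhtari} for a recent use with inexact Newton steps. Among later works on unlearning, \citet{zhao} verify ScaleGUN's certificate quantity on finite-precision outputs, and \citet{gaur} obtain exact unlearning for closed-form predictors.

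\header{Propagation on changing graphs.}
The push invariant that we verify in the proof of Lemma~\ref{lem:push} is due to \citet{yiwei}, following \citet{zhang} and \citet{zheng}. The idea that a walk remains valid until it meets a changed part of the graph underlies Monte Carlo maintenance of PageRank~\citep{bahmani,hou}. Lemma~\ref{lem:edge} combines that idea with $\norm{\mP}\le1$. The usual telescoping bound for polynomial filters~\citep{kenlay} has the factor $\sum_\ell\ell|\theta_\ell|$, so it would not give a bound independent of $L$.

\section{Details on the Scope of the Bounds}\label{app:scope}

Nothing in this appendix is used in the proofs.

\header{Steps of the original proof.}
Besides dropping factors $1+\epsilon_1$, the proof of \citet{yiwei} uses $\norm{\sum_i\alpha_i\va_i}\le c_1\norm{\sum_i\va_i}$ for scalars $|\alpha_i|\le c_1$, which fails when the vectors cancel. Its edge estimate uses $\sum_{t<L}|\vq^{(t)}(u)|\le1$. On a single edge with $\mD^{1/2}\vx=(\frac12,\frac12)$ and $\rmax=0$, this sum equals $L/2$. Our proof shows that the three worst-case bounds hold nonetheless.

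\header{Other approximation schemes.}
If $\epsilon_1\le\frac12$, the last expression in each of Theorems~\ref{thm:feat}--\ref{thm:node} bounds the residual for \emph{any} $\hZ,\hZ'$ satisfying Assumption~\ref{ass}. This covers, for instance, a model retrained on embeddings that have been through earlier updates. Indeed, Lemma~\ref{lem:grad}(b) allows $\rho=\frac52$. Inequality~\eqref{eq:general} below holds for every $\rho$, and for $\rho\le\frac52$ its parenthesis is at most $\epsilon_1+3\rho\le8$. This settles features and nodes. For an edge, \eqref{eq:edgeg} lets us also require $\rho\le\epsilon_1+(1+\sqrt2)/\sqrt{\dmin}$, and then $\epsilon_1+3\rho\le4\epsilon_1+8/\sqrt{\dmin}$.

\header{Results not treated here.}
Like the original theorems and their proofs, ours concern the risk without the random linear perturbation. The passage from residual bounds to certificates~\citep{guo} and the running time of ScaleGUN are separate matters. So is the data-dependent bound in Theorem~4.5 of \citet{yiwei}, which does not hold as printed because it sums residues with their signs. Take three isolated training nodes with $F=1$, $\vx=(\frac12,-\frac12,0)$, labels $(1,-1,1)$, the logistic loss, $L=1$, $\theta_1=1$ and $\rmax=\frac12$, and remove the third feature. Then $\hZ=\hZ'=\mathbf{0}$, $\vw^-=0$, and the residues sum to zero. That bound equals $0$, whereas $\norm{\resid}=\frac12$.

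\section{Proofs of Theoretical Results}\label{app:proofs}

\header{Notation for proofs.}
Let $\mu=\lambda n_t'$, so that $\kappa=\gamma_1F/\mu$. Let $\mV_\circ$ consist of the rows of $\mV$ indexed by the remaining training nodes. Comparison with the Frobenius norm gives $\norm{\mV_\circ}\le\sqrt F\,\col{\mV}$, and the same holds for any other set of rows. Put $\mU=\mZ'_\circ$ and $\hat\mU=\hZ'_\circ$. By~\eqref{eq:size},
\begin{equation}\label{eq:U}
\norm{\mU}\le\sqrt F,\qquad\norm{\hat\mU}\le(1+\epsilon_1)\sqrt F .
\end{equation}
For $\va\in\mathbb{R}^{n_t'}$ let $\phi(\va)=(l'(a_i,y_i))_i$. This map is $\gamma_1$-Lipschitz, satisfies $\norm{\phi(\va)}\le c_1\sqrt{n_t'}$, and gives $\nabla\Loss(\vw,\cD')=\mU^\top\phi(\mU\vw)+\mu\vw$.

\subsection{Proof of Lemma~\ref{lem:push}}
\begin{proof}
Fix a column $\vx$, and let $\tilde\vx$ be $\vx$ before the feature removal and $\vx'$ after it. At all times,
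\[
\vq^{(0)}+\vr^{(0)}=\mD^{1/2}\tilde\vx,\qquad
\vq^{(\ell)}+\vr^{(\ell)}=\mA\mD^{-1}\vq^{(\ell-1)}\quad(1\le\ell\le L).
\]
Indeed, these equations hold initially. A push at level $\ell$ leaves both sides of equation $\ell$ unchanged and adds the same vector to both sides of the next equation, if there is one. The feature removal sets entry $u$ of both sides of the first equation to zero.

A push therefore overwrites one reserve entry with the corresponding entry of the right-hand side, and nothing else changes a reserve. Since $|\tilde\vx|\le|\vx|$ and $\mA\mD^{-1}$ is nonnegative, induction on the pushes gives $|\vq^{(\ell)}|\le(\mA\mD^{-1})^\ell\mD^{1/2}|\vx|$ entrywise. Equivalently, $|\mD^{-1/2}\vq^{(\ell)}|\le\mP^\ell|\vx|$, so $\norm{\mD^{-1/2}\vq^{(\ell)}}\le1$. Summing with the weights $|\theta_\ell|$ proves both claims.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:edge}}
\begin{proof}
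Fix a column $\vx$ and a level $\ell$. Give a walk $i_0,\dots,i_t$ the weight
\[
\vx(i_0)\prod_{j<t}\frac1{\sqrt{d(i_j)\,d(i_{j+1})}}
=\frac{\sqrt{d(i_0)}\,\vx(i_0)}{\sqrt{d(i_t)}}\prod_{j<t}\frac1{d(i_j)} .
\]
The last product is the probability that the simple random walk from $i_0$ follows this route. Entry $i$ of $\mP^\ell\vx$ is the total weight of the walks of length $\ell$ ending at $i$. Walks that avoid $\{u,v\}$ are the same, with the same weights, in both graphs. Hence $\mP^\ell\vx-(\mP')^\ell\vx=\vb-\vb'$, where $\vb$ and $\vb'$ collect the walks that meet $\{u,v\}$ in the two graphs.

Let $\pi_s(t,k)$ be the probability that the random walk from $s$ first meets $\{u,v\}$ at time $t$ and does so at node $k$. Cutting each walk at that visit gives
\[
\vb=\sum_s\sqrt{d(s)}\,\vx(s)\sum_{t=0}^\ell\ \sum_{k\in\{u,v\}}\pi_s(t,k)\,\frac{\mP^{\ell-t}\ve_k}{\sqrt{d(k)}} .
\]
For each $s$ the events are disjoint, so $\sum_{t,k}\pi_s(t,k)\le1$. With $\norm{\mP}\le1$ and $\norm{\mD^{1/2}\vx}_1\le1$, this yields $\norm{\vb}\le1/\sqrt{\dmin}$. Degrees do not increase, so $\norm{(\mD')^{1/2}\vx}_1\le1$, and the same argument yields $\norm{\vb'}\le1/\sqrt{\dmin-1}$. Both endpoints have a loop as well as the edge, so $\dmin\ge2$ and $\norm{\vb'}\le\sqrt{2/\dmin}$. Add the two bounds and sum with the weights $|\theta_\ell|$.
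\end{proof}

\subsection{Proof of Lemma~\ref{lem:grad}}
\begin{proof}
The optimality of $\optw$ says that
$\lambda n_t\optw=-\sum_i l'(\ve_i^\top\hZ\optw,y_i)\,\hZ^\top\ve_i$,
with the sum over the original training set. Bounding this sum term by term, and then as a matrix times a vector, gives
\[
\norm{\optw}\le c/\lambda,\qquad
\lambda n_t\norm{\optw}\le c_1\sqrt{Fn_t}\,\col{\hZ}.
\]

(a) We have
$\vg-\vg_{\mV}=\mU^\top\big(\phi(\mU\optw)-\phi(\mV_\circ\optw)\big)+(\mU-\mV_\circ)^\top\phi(\mV_\circ\optw)$.
Therefore
\[
\norm{\vg-\vg_{\mV}}\le\Big(\sqrt F\,\gamma_1\frac c\lambda+c_1\sqrt{n_t'}\Big)\norm{\mU-\mV_\circ}\le K\col{\mZ'-\mV}.
\]

(b) Since $\vg=\mU^\top\phi(\mU\optw)+\mu\optw$ and $n_t'\le n_t$,
\[
\norm{\vg}\le c_1\sqrt{Fn_t'}+\frac{n_t'}{n_t}\,c_1\sqrt{Fn_t}\,\col{\hZ}\le K\big(1+\col{\hZ}\big).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:newton}}
\begin{proof}
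Let $\vh=\vw^--\optw$ and $\hat\vg=\vg_{\hZ'}=-\Delta$. Lemma~\ref{lem:grad}(a) gives $\norm{\vg-\hat\vg}\le K\epsilon_1$.

Recall that $0\le l''\le\gamma_1$. The mean value theorem, applied to each coordinate, gives $\phi(\mU\vw^-)-\phi(\mU\optw)=\mS\mU\vh$ for a diagonal $\mS$ with entries in $[0,\gamma_1]$. The Hessian in the update is $\mu\mI+\hat\mU^\top\hat\mS\hat\mU$ for another such matrix $\hat\mS$. By~\eqref{eq:U}, both
\[
\mB=\mU^\top\mS\mU\qquad\text{and}\qquad\mC=(1+\epsilon_1)^{-2}\,\hat\mU^\top\hat\mS\hat\mU
\]
lie between $0$ and $\gamma_1F\,\mI$, so $\norm{\mB-\mC}\le\gamma_1F$. With $\vp=\vg+(\mu\mI+\mC)\vh$, the update and the residual read
\begin{align}
\mathbf{0}&=\hat\vg+\big(\mu\mI+(1+\epsilon_1)^2\mC\big)\vh,\label{eq:step}\\
\resid&=\vg+(\mu\mI+\mB)\vh=\vp+(\mB-\mC)\vh.\label{eq:res}
\end{align}
By~\eqref{eq:step}, $\norm{\vh}\le\norm{\hat\vg}/\mu\le K(\epsilon_1+\rho)/\mu$. Hence $\norm{(\mB-\mC)\vh}\le\kappa K(\epsilon_1+\rho)$.

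To bound $\vp$, subtract~\eqref{eq:step} from its definition and substitute $\vh=(\mu\mI+\mC)^{-1}(\vp-\vg)$:
\[
\vp=\vg-\hat\vg+\mT(\vg-\vp),\qquad\mT=\epsilon_1(2+\epsilon_1)\,\mC(\mu\mI+\mC)^{-1}.
\]
The matrix $\mT$ is symmetric and positive semidefinite, with $\norm{\mT}\le\epsilon_1(2+\epsilon_1)\kappa$. Expanding $(\vp-\vg/2)^\top\mT(\vp-\vg/2)\ge0$ shows that $\vp^\top\mT(\vg-\vp)\le\frac14\vg^\top\mT\vg$. Taking the inner product of the equation for $\vp$ with $\vp$ thus gives
\[
\norm{\vp}^2\le K\epsilon_1\norm{\vp}+K\epsilon_1\cdot\kappa K(2+\epsilon_1)\rho^2/4 .
\]
It follows that $\norm{\vp}\le K\epsilon_1+\kappa K(2+\epsilon_1)\rho^2/4$. This is clear if $\norm{\vp}\le K\epsilon_1$, and otherwise we divide by $\norm{\vp}$. Now~\eqref{eq:res} yields
\begin{equation}\label{eq:general}
\norm{\resid}\le K\epsilon_1+\kappa K\Big(\epsilon_1+\rho+\frac{\rho^2}2+\frac{\epsilon_1\rho^2}4\Big).
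\end{equation}
Finally, $\rho\le2$ gives $\rho^2/2\le\rho$ and $\epsilon_1\rho^2/4\le\epsilon_1$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:feat}, \ref{thm:edge} and~\ref{thm:node}}
\begin{proof}
In each theorem the second inequality follows from $d(u)\ge1$ or from $1+\sqrt2\le4$, so we prove the first. For every request, Lemmas~\ref{lem:push} and~\ref{lem:grad}(b) give $\norm{\vg}\le2K$.

\emph{Feature.} By Section~\ref{sec:prelim} and Lemma~\ref{lem:push}, all columns of $\mZ,\mZ',\hZ,\hZ'$ have norm at most $1$. Assumption~\ref{ass} therefore holds with $\bar\epsilon=\min\{\epsilon_1,2\}$ in place of $\epsilon_1$. Lemma~\ref{lem:newton} with $\rho=2$ bounds the residual by $K(\bar\epsilon+2\kappa(\bar\epsilon+2))\le K(\epsilon_1+8\kappa)$.

\emph{Edge.} The training set is unchanged, so $\vg_{\hZ}=\nabla\Loss(\optw,\hD)=\mathbf{0}$. Lemmas~\ref{lem:grad}(a) and~\ref{lem:edge} give
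\begin{equation}\label{eq:edgeg}
\norm{\vg}\le K\col{\mZ'-\hZ}\le K\Big(\epsilon_1+\frac{1+\sqrt2}{\sqrt{\dmin}}\Big).
\end{equation}
Apply Lemma~\ref{lem:newton} with $\rho=\min\{2,\ \epsilon_1+(1+\sqrt2)/\sqrt{\dmin}\}$.

\emph{Node.} Apply Lemma~\ref{lem:newton} with $\rho=2$.
\end{proof}

\end{document}
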